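# The Worst-Case Gap of Single-Scenario Relaxations for Stochastic Metric Facility Location Is Linear in the Rank of the Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Inequalities derived from one scenario at a time are a standard way to strengthen a stochastic mixed-integer program, but the resulting bound can deteriorate as scenarios are added. We study this bound for stochastic facility location with hard capacities, splittable demands and a fixed metric transportation cost. If the matrix of scenario capacities has rank $m$, then the optimal value is at most $m+O(\sqrt m)$ times the single-scenario bound. This holds for arbitrary demands and any numbers of scenarios, facilities and customers. The ratio can approach $\lceil m/2\rceil$ with a single customer, even if each inequality may draw on any fixed number of scenarios. For capacities within a factor $\kappa$ of a rank-$m$ matrix, the worst-case ratio is $\Theta(m+\kappa)$. The proof yields explicit tightened Benders cuts and, given the low-rank matrix, a deterministic polynomial-time approximation algorithm with these guarantees. Uncertain costs behave differently: unit flow costs of rank three make the ratio unbounded.

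## 1. Introduction and Background

A two-stage stochastic mixed-integer program (SMIP) selects a decision $x$, observes a scenario $k\in\mathcal K=\{1,\dots,K\}$ of probability $p_k$, and then selects a recourse decision $y^k$. Its extensive form is

$$
\min\Big\{c^Tx+\sum_{k\in\mathcal K}p_k(q^k)^Ty^k \;:\; (x,y^k)\in X^k\text{ for all }k\in\mathcal K\Big\},\tag{1}
$$

where $X^k$ is the mixed-integer feasible set of scenario $k$. A *single-scenario inequality* is a linear inequality in $(x,y^k)$ that is valid for $X^k$. Such inequalities can be imported from the deterministic problem, and they preserve the block structure on which decomposition methods rely.

Mildebrath et al. (2019) sought a theoretical justification for their use. For the stochastic single node fixed-charge flow (S-SFCF) polytope, they determined when a single-scenario inequality defines a facet of the extensive form. Their Example 3 applies this to facility location with uncertain demands and capacities. On network design instances, they found that these inequalities close between 15% and 70% of the gap.

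A facet theorem shows that an individual inequality cannot be improved, but it does not measure what the inequalities achieve together. We therefore ask how far the bound from *all* single-scenario inequalities can be from the optimum, and which feature of the uncertainty controls that distance.

This bound equals the dual decomposition bound of Carøe and Schultz (1999), and it is the limit of Lagrangian cuts (Chen and Luedtke, 2022). For closely related scenario-specific cuts, Dey et al. (2018) prove tight ratios of $2-1/K$ for packing problems and $K$ for covering problems. Cifuentes et al. (2024) analyze a stronger hierarchy of duals, and Dey et al. (2026) study random packing instances. For integer programs with one covering row per scenario, knapsack cover inequalities give a ratio of $O(\log K)$ (Kolliopoulos and Young, 2005). These covering guarantees worsen with $K$, although $K$ is often just the size of a sample drawn from a model with a few random factors.

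Deterministic metric facility location with hard capacities has constant-factor approximations based on local search (Pál et al., 2001) and on strong linear relaxations (An et al., 2017; Kao, 2021). Carnes and Shmoys (2015) treat a single customer, and Chakrabarty et al. (2010) treat structured covering problems in which each column has one fixed capacity. Under uncertainty, constant factors are known without capacities (Byrka and Srinivasan, 2018) and with soft capacities (Cai et al., 2012). With unrestricted uncertain capacities the problem contains set cover, so some structure is needed.

We make three contributions.

1. For metric facility location with capacities of rank $m$, the single-scenario bound is within a factor $m+O(\sqrt m)$ of the optimum (Theorem 1 and Corollary 1). The transportation cost is controlled in every scenario separately.
2. This is sharp up to a factor $2+o(1)$, and combining any fixed number of scenarios does not change the order of the worst case (Theorem 2). No analogous bound holds in terms of the rank of the flow costs (Proposition 3).
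3. An explicit family of cuts suffices (Proposition 1). It leads to a polynomial-time decomposition algorithm (Theorem 3). For this model, that addresses the question of Mildebrath et al. on how to exploit single-scenario inequalities within decomposition.

Several ingredients have known origins. Knapsack cover inequalities and the round-or-cut scheme come from Carr et al. (2000). The use of a partial assignment to define a residual problem comes from An et al. (2017). Our rounding combines ball clustering (Shmoys et al., 1997), local-ratio cost reduction (Bar-Yehuda and Even, 1985), a reverse pass (Goemans and Williamson, 1995) and repeated passage to basic solutions (Bárány and Grinberg, 1981).

Section 2 defines the bounds, and Section 3 presents the model and the cuts. Section 4 contains the main results, Section 5 the algorithm, and Section 6 open questions. Three proofs are given in the electronic companion.

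## 2. Single-Scenario Bounds for General Stochastic Programs

For nonempty $J\subseteq\mathcal K$, let $\mathcal S^J$ be the convex hull of the points $(x,y^1,\dots,y^K)$ with $(x,y^k)\in X^k$ for all $k\in J$. The *single-scenario relaxation* is $\mathcal S^k:=\mathcal S^{\{k\}}$, and the *extensive polyhedron* is $\mathcal S^{\rm ext}:=\mathcal S^{\mathcal K}$.

Let $z^{(s)}$ be the minimum of the objective of (1) over $\bigcap_{|J|\le s}\mathcal S^J$, and let $z^{\rm ext}$ be the optimal value of (1). Then

$$z^{(1)}\le z^{(2)}\le\dots\le z^{(K)}=z^{\rm ext}.$$

We call $z^{(1)}$ the *single-scenario bound*.

Clearly $\mathcal S^{\rm ext}\subseteq\bigcap_k\mathcal S^k$. Proposition 1 of Mildebrath et al. (2019) states this with equality. Their arguments need only the inclusion, which can be strict.

**Example 1.** Three arcs of unit fixed cost and zero flow cost must carry one unit of demand. In scenario $k\in\{1,2,3\}$, arc $k$ has capacity $1/2$ and the other arcs have capacity $1$. No single arc serves all scenarios, so $z^{\rm ext}=2$. However, take $x=(\frac12,\frac12,\frac12)$ and split the flow of scenario $k$ equally between the arcs other than $k$. This point lies in every $\mathcal S^k$, so $z^{(1)}\le 3/2$.

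## 3. The Facility Location Polytope and Its Low-Rank Stochastic Extension

Let $\mathcal N=\{1,\dots,N\}$ be a set of facilities with opening costs $c_i\ge0$, and let $\mathcal M$ be a set of customers. In scenario $k$, facility $i$ has capacity $u_i^k\ge0$ and customer $j$ has demand $b_j^k\ge 0$. We write $w(I)=\sum_{i\in I}w_i$ for any vector $w$, and assume $0<b^k(\mathcal M)\le u^k(\mathcal N)$. As in Example 3 of Mildebrath et al. (2019),

$$
X^k=\Big\{(x,y^k)\in\{0,1\}^{\mathcal N}\times\mathbb R_+^{\mathcal N\times\mathcal M}\;:\;\sum_i y^k_{ij}=b^k_j\ \ \forall j,\quad \sum_j y^k_{ij}\le u_i^kx_i\ \ \forall i\Big\}.
$$

The objective is $c^Tx+\sum_kp_k\theta^k$, where

$$\theta^k:=\sum_{i,j}d(i,j)\,y^k_{ij}.$$

Let $Q^k(T)$ be the least transportation cost in scenario $k$ when the set $T\subseteq\mathcal N$ is open, with $Q^k(T)=\infty$ if $T$ has too little capacity. We use two assumptions, with an integer $m\ge1$ and a real $\kappa\ge1$.

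**(A1)** $d$ is a metric on a finite set $V\supseteq\mathcal N\cup\mathcal M$. Distinct points may be at distance zero.

**(A2)** There is a matrix $(\hat u_i^k)$ of rank at most $m$ with $0\le\hat u_i^k\le u_i^k\le\kappa\hat u_i^k$ for all $i$ and $k$.

**Remark 1.** Capacities that are affine functions of $f$ random factors satisfy (A2) with $m=f+1$ and $\kappa=1$, whatever the signs of the coefficients. The parameter $\kappa$ allows noise specific to each facility. For example, arbitrary capacities in $\{20,\dots,40\}$, the range used by Mildebrath et al., satisfy (A2) with $m=1$ and $\kappa=2$.

We use two families of single-scenario inequalities. The first is classical. For $A\subseteq\mathcal N$ with $\Delta:=b^k(\mathcal M)-u^k(A)>0$, the *knapsack cover inequality* is

$$\sum_{i\notin A}\min\{u_i^k,\Delta\}\,x_i\ge\Delta.\tag{KC}$$

The second tightens a Benders optimality cut. It is specified by:

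- a set $A\subseteq\mathcal N$ and a number $\sigma\in(0,1]$;
- a 1-Lipschitz price function $\phi:V\to\mathbb R_+$;
- a partial shipment plan $g\in\mathbb R_+^{A\times\mathcal M}$ with $\sum_jg_{lj}\le u_l^k$ and $\bar b_j:=b_j^k-\sum_{l\in A}g_{lj}\ge0$.

For $i\notin A$, define

$$
\psi_i(v)=\big(\phi(v)-\sigma d(i,v)\big)^+,\qquad
a_i=\sum_j\bar b_j\psi_i(j)+\sum_{l\in A}\sum_j g_{lj}\big(\psi_i(j)-\psi_i(l)\big)^+ .
$$

The usual Benders coefficient $u_i^k\phi(i)$ values the whole capacity of $i$ at its local price. One could instead lower the prices around $i$ until its own price is zero. The number $a_i$ bounds the resulting loss, and the cut may use the smaller of the two coefficients.

**Proposition 1.** *Under (A1), the following inequality is valid for $X^k$:*

$$
\theta^k+\sum_{i\notin A}\min\{u_i^k\phi(i),\,a_i\}\,x_i\;\ge\;\sum_jb_j^k\phi(j)-\sum_{l\in A}u_l^k\phi(l).\tag{TB}
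$$

*Proof.* We omit the superscript $k$ and denote the right-hand side by $Z$. Take $(x,y)\in X^k$. Let $I=\{i\notin A:x_i=1\}$ and $W=\{i\in I:a_i<u_i\phi(i)\}$. Put $\psi=\max_{i\in W}\psi_i$, with $\psi=0$ if $W$ is empty. Then

$$\phi':=\phi-\psi=\min\Big\{\phi,\ \min_{i\in W}\sigma d(i,\cdot)\Big\}$$

is nonnegative and 1-Lipschitz, and it vanishes on $W$. Hence

$$
\begin{aligned}
\theta&\ge\sum_{i,j}y_{ij}\big(\phi'(j)-\phi'(i)\big)\ge\sum_jb_j\phi'(j)-\sum_{i\in A\cup I}u_i\phi'(i)\\
&\ge Z-\sum_{i\in I\setminus W}u_i\phi(i)-\Big[\sum_jb_j\psi(j)-\sum_{l\in A}u_l\psi(l)\Big].
\end{aligned}
$$

Since $\psi\ge0$ and $u_l\ge\sum_jg_{lj}$, the bracket is at most

$$\sum_j\bar b_j\psi(j)+\sum_{l\in A}\sum_jg_{lj}\big(\psi(j)-\psi(l)\big).$$

If $i\in W$ attains the maximum defining $\psi(j)$, then $\psi(j)-\psi(l)\le\psi_i(j)-\psi_i(l)$. The bracket is therefore at most $\sum_{i\in W}a_i$, which gives (TB). ∎

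## 4. The Gap Between the Single-Scenario and Extensive Polytopes

Our main result rounds any point that satisfies the single-scenario inequalities to one set of facilities that is good in all scenarios.

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1]$. For every $(x,y^1,\dots,y^K)\in\bigcap_k\mathcal S^k$ there is a set $T\subseteq\mathcal N$ with*

$$
c(T)\le\Big((1+\varepsilon)m+\frac{4\kappa}{\varepsilon}\Big)c^Tx
\qquad\text{and}\qquad
Q^k(T)\le\frac{200}{\varepsilon^2}\,\theta^k\quad\text{for all }k\in\mathcal K.
$$

*Given $x$, the set $T$ does not depend on the demands or the probabilities.*

The proof rests on two lemmas. We call $x(I)$ the *mass* of a set $I$ of facilities. The first lemma assigns a radius to each facility of small mass. The fractional capacity of the facility is replaced by open capacity within a multiple of that radius, and every ball contains little mass with a much larger radius. Its proof is in Section 7.

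**Lemma 1.** *Assume (A1) and (A2). Let $x\in[0,1]^{\mathcal N}$, $\mu\in(0,1]$ and $\lambda\ge1$. From $x,c,d,\hat u,\kappa,\mu$ and $\lambda$, one can construct sets $A\subseteq T\subseteq\mathcal N$ and radii $\rho_i\in[0,\infty]$, $i\in\mathcal N\setminus A$, with the following properties.*

**(R1)** *$c(T)\le(m/\mu+\lambda\kappa)\,c^Tx$.*

**(R2)** *For all $v\in V$ and $r\ge0$, the set $\{i\in\mathcal N\setminus A: d(i,v)\le r,\ \rho_i>2r\}$ has mass less than $\mu$.*

**(R3)** *For each scenario $k$ there are numbers $t_{il}\ge0$, indexed by $i\in\mathcal N\setminus A$ with $\rho_i<\infty$ and by $l\in T\setminus A$, such that*

$$\sum_lt_{il}\ge\lambda u_i^kx_i,\qquad\sum_it_{il}\le u_l^k,\qquad t_{il}>0\ \Rightarrow\ d(i,l)\le12\rho_i .$$

*For rational data the construction takes polynomial time.*

The second lemma shows that one inequality per scenario then bounds the transportation cost. It does not use (A2).

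**Lemma 2.** *Assume (A1). Fix $k\in\mathcal K$, $\varepsilon\in(0,1]$ and $A\subseteq T\subseteq\mathcal N$, and set $\mu=1/(1+\varepsilon)$ and $\lambda=4/\varepsilon$. There is an inequality of type (KC) or (TB), computable in polynomial time for rational data, with the following property. If $x\in[0,1]^{\mathcal N}$ admits radii satisfying (R2) and, for scenario $k$, (R3), and if $(x,\theta^k)$ satisfies the inequality, then $Q^k(T)\le200\,\varepsilon^{-2}\theta^k$.*

*Proof.* We omit the superscript $k$. Note that

$$1-\mu\ge\varepsilon/2=2/\lambda.\tag{2}$$

**Case 1: $u(T)<b(\mathcal M)$.** Choose (KC) for the set $A$. Here $\Delta>u(T\setminus A)\ge0$. By (R2), with $r$ the diameter of $V$, the facilities with $\rho_i=\infty$ have mass less than $\mu$. By (R3), the other facilities outside $A$ satisfy $\sum u_ix_i\le u(T\setminus A)/\lambda$. The left-hand side of (KC) is thus less than $(\mu+1/\lambda)\Delta<\Delta$. No $x$ with the stated properties satisfies the inequality, so the claim holds vacuously.

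**Case 2: $u(T)\ge b(\mathcal M)$.** Put $\sigma=\varepsilon/2$ and $\eta=\varepsilon/100$. Let $\tau_l=1$ for $l\in A$ and $\tau_l=\eta$ for $l\in T\setminus A$. Solve the transportation problem for the open set $T$ with the discounted unit costs $\tau_ld(l,j)$. Let $g$ be an optimal plan and $(\alpha,\beta)$ an optimal dual solution, so that $\beta\ge0$ and $\alpha_j\le\beta_l+\tau_ld(l,j)$. Define

$$
G_1=\sum_{l\in A}\sum_jd(l,j)g_{lj},\qquad G_2=\sum_{l\in T\setminus A}\sum_jd(l,j)g_{lj},\qquad U=\sum_{l\in T\setminus A}u_l\beta_l .
$$

Then $Q(T)\le G_1+G_2$. Also define

$$
\phi(v)=\min_{l\in T}\{\beta_l+\tau_ld(l,v)\},\qquad\omega(v)=\max_{v'\in V}\{\phi(v')-\eta\, d(v',v)\}.
$$

The function $\phi$ is 1-Lipschitz, $\omega$ is $\eta$-Lipschitz, and $0\le\phi\le\omega$. Moreover, $\omega(l)\le\beta_l$ for $l\in T\setminus A$.

Choose (TB) for $A$, $\sigma$, $\phi$ and the restriction of $g$ to $A$. Since $\phi(j)\ge\alpha_j$ and $\phi(l)\le\beta_l$, strong duality shows that its right-hand side satisfies

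$$Z\ge G_1+\eta G_2+U.\tag{3}$$

Call a facility $i\notin A$ *replaceable* if $24\eta\rho_i\le\omega(i)$, and *rare* otherwise. We bound the two contributions to (TB) separately.

*Replaceable facilities.* If $i$ is replaceable and $t_{il}>0$, then

$$\beta_l\ge\omega(l)\ge\omega(i)-12\eta\rho_i\ge\omega(i)/2\ge\phi(i)/2.$$

By (R3), $U\ge\sum_{i,l}t_{il}\beta_l$, and so

$$\sum_{i\text{ replaceable}}u_i\phi(i)x_i\le\frac{2}{\lambda}U.\tag{4}$$

*Rare facilities.* Fix a customer $j$ and put $r=\omega(j)/\sigma$. Suppose $i$ is rare and $\psi_i(j)>0$. Then $d(i,j)<r$, and hence

$$24\eta\rho_i>\omega(i)\ge(\sigma-\eta)r=49\eta r.$$

Thus $\rho_i>2r$. By (R2), the rare facilities with $\psi_i(j)>0$ have mass less than $\mu$.

All terms of $a_i$ that involve $j$ vanish unless $\psi_i(j)>0$. In addition, $\psi_i(j)\le\phi(j)$, and $\psi_i$ is $(1+\sigma)$-Lipschitz. Therefore

$$
\sum_{i\text{ rare}}a_ix_i\le\mu\Big(\sum_j\bar b_j\phi(j)+(1+\sigma)G_1\Big)\le\mu\big(U+\eta G_2+(1+\sigma)G_1\big).\tag{5}
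$$

The last step uses $\bar b_j=\sum_{l\in T\setminus A}g_{lj}$ and $\phi(j)\le\beta_l+\eta d(l,j)$ for $l\in T\setminus A$.

Substituting (3), (4) and (5) into (TB) gives

$$
\theta\ge\big(1-\mu(1+\sigma)\big)G_1+(1-\mu)\eta\,G_2+\Big(1-\mu-\frac2\lambda\Big)U .
$$

The first coefficient equals $\varepsilon/(2+2\varepsilon)\ge\varepsilon/4$. By (2), the second is at least $\varepsilon^2/200$ and the third is nonnegative. Hence $\theta\ge\varepsilon^2Q(T)/200$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\mu=1/(1+\varepsilon)$ and $\lambda=4/\varepsilon$. Property (R1) bounds $c(T)$. For each $k$, the inequality of Lemma 2 is valid for $\mathcal S^k$, so the given point satisfies it. This bounds $Q^k(T)$. ∎

**Corollary 1.** *Under (A1) and (A2), $z^{\rm ext}\le\max\{2m+4\kappa,\,200\}\,z^{(1)}$. If $\kappa=1$, then also*

$$z^{\rm ext}\le\big(m+15\sqrt m+200\big)\,z^{(1)}.$$

*Proof.* The first bound is Theorem 1 with $\varepsilon=1$, and it implies the second when $m<200$. For $m\ge200$, take $\varepsilon=\sqrt{200/m}$. The two factors of Theorem 1 are then at most $m+15\sqrt m$ and $m$. ∎

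Theorem 1 controls every scenario separately. The same factors therefore compare the integer optimum with the minimum over $\bigcap_k\mathcal S^k$ when the expectation is replaced by any nondecreasing, positively homogeneous function of $(\theta^1,\dots,\theta^K)$. Examples are the maximum and the conditional value-at-risk. The argument also accommodates integer recourse.

**Corollary 2.** *Assume (A1) and (A2). Suppose each scenario $k$ also has its own set $\mathcal N^k\subseteq V$ of temporary facilities, disjoint from $\mathcal N$ and opened by binary second-stage variables. Their capacities and opening costs are arbitrary nonnegative numbers. Then $z^{\rm ext}\le\max\{4m+4\kappa,\,200\}\,z^{(1)}$.*

*Proof.* Take a point attaining $z^{(1)}$. Apply Lemma 1 with $\mu=1/4$ and $\lambda=4$ to $\mathcal N$, and separately to each $\mathcal N^k$. The capacities of $\mathcal N^k$ form a single row, so there we may take $m=\kappa=1$. The opening costs grow by factors of at most $4m+4\kappa$ and $8$, respectively. In scenario $k$, the union of the two outputs satisfies (R2) with $\mu=1/2$ and (R3) with $\lambda=4$. Now apply Lemma 2 to $\mathcal N\cup\mathcal N^k$ with $\varepsilon=1$. ∎

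We next show that the dependence on $m$ and $\kappa$ has the correct order.

**Theorem 2.** *For all integers $m,s\ge1$, all $\kappa\ge1$ and all $\delta>0$, there is an instance with one customer and $d\equiv0$ that satisfies (A2) and has*

$$z^{\rm ext}\ge\big(\max\{\lceil m/2\rceil,\lceil\kappa\rceil\}-\delta\big)\,z^{(s)},\qquad z^{(s)}>0 .$$

*Consequently, for every fixed $s$, the supremum of $z^{\rm ext}/z^{(s)}$ under (A1) and (A2) is $\Theta(m+\kappa)$, with absolute constants.*

*Proof.* Take unit opening costs and one scenario for each $\ell$-element set $F\subseteq\mathcal N$. We use two choices of data.

- Let $\ell=\lceil m/2\rceil-1$, let the demand be $b=1$, and let $u_i^F=\prod_{f\in F}(i-f)^2$. These polynomials in $i$ have degree $2\ell$, so the rank is at most $2\ell+1\le m$. (They are the usual certificates that cyclic polytopes are neighborly.)
- Let $\ell=\lceil\kappa\rceil-1$, let the demand be $b=\kappa$, and let $u_i^F$ equal $1$ on $F$ and $\kappa$ elsewhere. Then (A2) holds with $\hat u\equiv1$.

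In both cases, scenario $F$ cannot be served from $F$, but it can be served by any one facility outside $F$. Hence $z^{\rm ext}=\ell+1$ and $z^{(s)}\ge1$.

Let $N>s\ell$. Set $x_i=1/(N-s\ell)$ for all $i$, and let $y^F$ spread the demand evenly over $\mathcal N\setminus F$. We claim that this point lies in $\mathcal S^J$ whenever $|J|\le s$.

Draw a sequence of independent, uniformly random facilities. Serve each $F\in J$ from the first one that lies outside $F$, and open the facilities used. The expected flow in scenario $F$ is $y^F$. A draw is used only if all earlier draws lie in $\bigcup_{F\in J}F$. So facility $i$ is opened with probability at most

$$\frac1N\sum_{t\ge0}\Big(\frac{s\ell}{N}\Big)^t=x_i .$$

Opening further facilities at random makes this probability exactly $x_i$, which proves the claim. Thus $z^{(s)}\le N/(N-s\ell)$, and this tends to $1$ as $N\to\infty$. The upper bound in the last statement is Corollary 1. ∎

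We finish this section with the S-SFCF polytope itself, in the case where all arcs have the same orientation. Its constraints are

$$
\sum_{i\in\mathcal N}y_i^k\ge b^k,\qquad 0\le y_i^k\le u_i^kx_i,\qquad x\in\{0,1\}^{\mathcal N}.\tag{6}
$$

We now let the unit flow costs $q_i^k\ge0$ depend on the scenario. If their order is fixed, inequalities of flow cover type suffice. For $0\le t\le N$ and $A\subseteq\{1,\dots,t\}$ with $\Delta=b^k-u^k(A)>0$, these read

$$
\sum_{i\le t,\ i\notin A}\min\{u_i^k,\Delta\}\,x_i+\sum_{i>t}y_i^k\ge\Delta.\tag{7}
$$

**Proposition 2.** *Assume (A2), and suppose $0\le q_1^k\le\dots\le q_N^k$ for every $k$. Let $z^{\rm fc}\le z^{(1)}$ be the value of the linear relaxation of (6) with the inequalities (7) added. Then for every $\varepsilon\in(0,1]$,*

$$z^{\rm ext}\le\big((1+\varepsilon)m+4\kappa/\varepsilon\big)z^{\rm fc}.$$

*In particular, $z^{\rm ext}\le(m+4\sqrt m)\,z^{\rm fc}$ if $\kappa=1$ and $m\ge4$.*

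A bound on the rank of the costs cannot replace the assumption on their order.

**Proposition 3.** *The ratio $z^{\rm ext}/z^{(1)}$ is unbounded over instances of (6) with deterministic capacities, uncertain demand and a nonnegative cost matrix $(q_i^k)$ of rank at most three.*

These propositions are proved in Sections 8 and 9.

## 5. Computational Consequences

Computing $z^{(1)}$ is NP-hard even for one scenario. However, Lemma 2 needs only one inequality per scenario, and that inequality comes from a transportation problem.

**Theorem 3.** *Assume (A1) and (A2), with rational data and with $\hat u$ and $\kappa$ given. For rational $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm finds a solution of the problem in Section 3 of cost at most $\Gamma z^{\rm ext}$, where*

$$\Gamma=\max\big\{(1+\varepsilon)m+4\kappa/\varepsilon,\ 200/\varepsilon^2\big\}.$$

One may always take $\hat u=u$, $\kappa=1$ and $m=\operatorname{rank}(u)$. The rank need not be fixed.

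*Proof.* Transportation problems are totally unimodular. So we can compute an integer $D$ of polynomial encoding length such that $Dz^{\rm ext}$ is an integer.

For a multiple $\zeta$ of $1/D$, let $P_\zeta$ be the set of points $(x,\theta^1,\dots,\theta^K)$ that satisfy

$$
x\in[0,1]^{\mathcal N},\qquad 0\le\theta^k\le b^k(\mathcal M)\operatorname{diam}(V),\qquad c^Tx+\sum_kp_k\theta^k\le\zeta,\tag{8}
$$

together with the inequalities of Lemma 2 for all $k$ and all $A\subseteq T\subseteq\mathcal N$. Each of these has polynomial encoding length. Since they are valid, $P_\zeta$ is nonempty whenever $\zeta\ge z^{\rm ext}$.

Run the ellipsoid method (Grötschel et al., 1988) on $P_\zeta$. At a query point, first check (8). Then compute $A$ and $T$ by Lemma 1, with $\mu=1/(1+\varepsilon)$ and $\lambda=4/\varepsilon$, and check the corresponding inequality of Lemma 2 in each scenario. Return any violated inequality. If there is none, stop: by the two lemmas, $T$ has total cost at most $\Gamma\zeta$.

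In polynomial time, the run either finds such a set $T$ or proves that $P_\zeta$ is empty, in which case $z^{\rm ext}>\zeta$. Binary search yields a value $\zeta$ at which the run finds a set, while $P_{\zeta-1/D}$ is empty. Then $\zeta\le z^{\rm ext}$. ∎

The master problem contains only $x$ and one variable per scenario. The cuts are generated independently for each scenario, as in the L-shaped method. They are computed at the rounded set $T$, and their coefficients are tightened as in (TB). We have not tested the method numerically.

## 6. Conclusion and Future Work

For stochastic metric facility location with capacities of rank $m$, the worst-case ratio between the optimum and the single-scenario bound lies between $\lceil m/2\rceil$ and $m+O(\sqrt m)$. Sampling more scenarios from the same linear factor model never weakens this guarantee, and the demands may be arbitrary. This gives a quantitative counterpart to the facet results of Mildebrath et al. (2019).

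We have not determined the leading constant, which lies between $1/2$ and $1$. For (6), Propositions 2 and 3 cover flow costs of rank one and rank three, and rank two remains open. Our results do not cover network design with capacitated transportation arcs, because Lemma 2 relies on a purely metric recourse cost.

# Electronic Companion

## 7. Proof of Lemma 1

Let $A=\{i:\lambda\kappa x_i\ge1\}$, and write $B(v,R)$ for the closed ball of radius $R$ about $v$. A forward pass defines the radii and a family of clusters. A backward pass then selects $T$.

**Forward pass.** Let $d_0$ be the least positive distance in $V$. There is one stage for each radius

$$R=0,\ d_0,\ 2d_0,\ 4d_0,\ \dots,$$

ending with the first that is at least the diameter of $V$. If $d\equiv0$, the only stage is $R=0$. Initially, every facility $i\notin A$ is *active* and has budget $w_i=c_i$.

In the stage with radius $R$, call $v\in V$ *heavy* if the active facilities in $B(v,R)$ have mass at least $\mu$. For a heavy $v$, let $h(v)$ be the largest $h$ such that the active facilities in $B(v,R)$ with $w_i\ge h$ have mass at least $\mu$. While a heavy point exists, repeat these steps.

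1. Choose a heavy point $v$ with the largest $h(v)$.
2. Form a cluster $C$ with threshold $h_C=h(v)$. It consists of all active facilities in $B(v,R)$, and all active facilities in $B(v,3R)$ with $w_i\le h_C$.
3. *Retire* each $i\in C$ with $w_i\le h_C$: make it inactive and set $\rho_i=R$.

Budgets stay fixed during a stage. At its end, subtract $h_C$ from the budget of each member of each new cluster $C$ that is still active. Facilities that are never retired receive $\rho_i=\infty$.

**The clusters of one stage are disjoint.** Consider the moment after a cluster $C$ with center $v$ is processed, and let $d(v,v')\le2R$. Then $B(v',R)\subseteq B(v,3R)$, so every active facility in $B(v',R)$ has $w_i>h_C$. If these facilities had mass at least $\mu$, we would have had $h(v')>h_C$ in step 1. Hence $v'$ is not heavy for the rest of the stage. In particular, the stage has at most $|V|$ iterations.

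Now let $i\in C$ remain active, and let $C''$ be a later cluster of the same stage, with center $v''$. We have $i\in B(v,R)$ and $d(v,v'')>2R$, so $i\notin B(v'',R)$. Thresholds do not increase within a stage, so $w_i>h_C\ge h_{C''}$. Thus $i\notin C''$. Retired members of $C$ belong to no later cluster, and disjointness follows.

**Proof of (R2).** Given $r\ge0$, there is a stage radius $R\le2r$ with $B(v,r)\subseteq B(v,R)$. Indeed, take the last radius if $r$ is at least that radius. Otherwise, take $R=0$ if $r<d_0$, and the smallest stage radius that is at least $r$ if $r\ge d_0$. Facilities with $\rho_i>2r$ are still active at the end of that stage, when $v$ is not heavy. This proves (R2).

**Backward pass.** Set $\xi_i=\lambda\kappa x_i<1$ for each retired facility, and $\xi_i=0$ for all others. Process the clusters in the reverse order of their creation. For a cluster $C$, let $F=\{i\in C:0<\xi_i<1\}$. Replace $(\xi_i)_{i\in F}$ by an optimal vertex of

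$$
\min\Big\{\sum_{i\in F}c_i\xi_i'\;:\;\sum_{i\in F}\hat u_i^k\xi'_i=\sum_{i\in F}\hat u_i^k\xi_i\ \text{ for all }k,\quad 0\le \xi'\le1\Big\}.\tag{9}
$$

This step does not increase $c^T\xi$. The equations have rank at most $m$, so afterwards at most $m$ members of $C$ are fractional. A coordinate equal to $0$ or $1$ is never changed again. Hence, at the end, every cluster has at most $m$ fractional members, and only retired facilities have $\xi_i>0$. Set

$$T=A\cup\{i:\xi_i>0\}.$$

**Proof of (R1).** When a cluster $C$ is formed, let each member $i$ pay $\min\{w_i,h_C\}$. By disjointness, a facility pays at most once per stage. Its total payment is therefore at most $c_i$, with equality if it is retired. In each cluster $C$, members of total mass at least $\mu$ pay exactly $h_C$. It follows that

$$
\mu\sum_Ch_C\le c^Tx,\qquad\text{and}\qquad c_i\le\sum_{C\ni i}h_C\ \text{ for every retired }i .
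$$

The facilities that are fractional at the end thus cost at most

$$m\sum_Ch_C\le(m/\mu)\,c^Tx.$$

The other members of $T$ cost at most $c(A)+c^T\xi\le\lambda\kappa\,c^Tx$. This proves (R1).

**Proof of (R3).** Fix $k$, and regard facility $i$ as holding $\hat u_i^k\xi_i$ units of stock during the backward pass. A retired facility starts with $\lambda\kappa\hat u_i^kx_i\ge\lambda u_i^kx_i$ units.

By (9), processing a cluster conserves its total stock. The change can therefore be realized by moving stock within the cluster. For a cluster from the stage with radius $R$, each move has length at most $6R$.

Follow the stock that starts at $i$. It does not move in stages with $R>\rho_i$, because $i$ belongs to none of their clusters. By disjointness, each portion of it moves at most once in each remaining stage. It travels a total distance of at most

$$6\big(\rho_i+\rho_i/2+\rho_i/4+\cdots\big)\le12\rho_i .$$

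At the end, all stock lies in $T\setminus A$, and facility $l$ holds $\hat u_l^k\xi_l\le u_l^k$ units. Let $t_{il}$ be the amount that starts at $i$ and ends at $l$. These numbers satisfy (R3).

**Running time.** The number of stages is polynomial in the encoding length of $d$, and hence so is the number of clusters. Scale $\hat u$ to an integer matrix in (9). Each solution of (9) then multiplies a common denominator of $\xi$ by at most one subdeterminant of that matrix. All numbers therefore keep polynomial encoding length. ∎

## 8. Proof of Proposition 2

We first check that (7) is valid. It holds if some open arc $i\le t$ outside $A$ has $u_i^k\ge\Delta$. Otherwise, $y_i^k\le\min\{u_i^k,\Delta\}x_i$ for every $i\le t$ outside $A$. Then (7) follows from $y^k(A)\le u^k(A)$ and the flow constraint.

Let $(x,y)$ attain $z^{\rm fc}$. Place arc $i$ at the point $100^i$ of the real line, and include the point $0$ in $V$. Apply Lemma 1 to this auxiliary metric, with $\mu=1/(1+\varepsilon)$ and $\lambda=4/\varepsilon$. By (R1), $c(T)$ satisfies the required bound.

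Fix a scenario and omit its superscript. Write $A_t$ and $T_t$ for the intersections of $A$ and $T$ with $\{1,\dots,t\}$. We claim that

$$
\big(b-u(T_t)\big)^+\le\frac4\varepsilon\sum_{i>t}y_i\qquad\text{for }0\le t\le N.\tag{10}
$$

Suppose the left-hand side is positive, and put $\Delta=b-u(A_t)>u(T_t\setminus A)$ and $r=100^t$. By (R2) at the point $0$, the arcs $i\le t$ outside $A$ with $\rho_i>2r$ have mass less than $\mu$. For the other arcs $i\le t$ outside $A$, (R3) sends their capacity to positions at most $25r$, and hence into $T_t\setminus A$. Therefore

$$
\sum_{i\le t,\ i\notin A}\min\{u_i,\Delta\}x_i\le\mu\Delta+\frac{u(T_t\setminus A)}{\lambda}\le\Big(1-\frac\varepsilon4\Big)\Delta .
$$

Inequality (7) for $A_t$ now gives $\sum_{i>t}y_i\ge\varepsilon\Delta/4$. Since $\Delta\ge b-u(T_t)$, this proves (10).

The case $t=N$ shows that $T$ is feasible. Let $\bar y$ fill the arcs of $T$ in index order until the demand is met. Then $\sum_{i>t}\bar y_i$ is the left-hand side of (10). Multiply (10) by $q_{t+1}-q_t\ge0$, with $q_0=0$, and sum over $t<N$. This gives $q^T\bar y\le(4/\varepsilon)\,q^Ty$ in every scenario, which proves the first bound. The second follows by taking $\varepsilon=2/\sqrt m$. ∎

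## 9. Proof of Proposition 3

We use the following theorem of Pach and Tardos (2013). There is a constant $\gamma>0$ such that, for every $\delta\in(0,1)$ and all sufficiently large $N$, some family of $N$ axis-parallel rectangles in the plane has this property: any subfamily that covers every point lying in at least $\delta N$ of the rectangles has at least $(\gamma/\delta)\log(1/\delta)$ members.

Take such a family with $\delta N\ge1$. Among the points lying in at least $\delta N$ rectangles, keep one for each distinct set of containing rectangles. These points $(v_k,v_k')$, $k\in\mathcal K$, are equally likely scenarios. Only finitely many order relations matter. So we may assume that the rectangles are closed, say $[e_i,f_i]\times[e_i',f_i']$, and that all coordinates are integers.

Create one arc of unit fixed cost for each rectangle. Let $M=(3KN)^2$, and set

$$
u_i=M^{-e_i},\qquad b^k=M^{-v_k},\qquad
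q_i^k=\frac{M^{v_k-f_i}+M^{e_i'-v_k'}+M^{v_k'-f_i'}}{b^k\sqrt M}.
$$

The cost matrix is a sum of three matrices of rank one.

If rectangle $i$ contains point $k$, then arc $i$ alone serves scenario $k$ at a flow cost of at most $3/\sqrt M\le1$. Averaging over the at least $\delta N$ such arcs, and then raising $x$, shows that $x\equiv1/(\delta N)$ is compatible with every $\mathcal S^k$ at this flow cost. Hence $z^{(1)}\le1/\delta+1$.

Now consider a feasible integer solution in which no open rectangle contains point $k$. Arcs with $e_i>v_k$ have capacity at most $b^k/M$ each, so together they carry at most half of the demand. For every other open arc, one of the three exponents in the numerator of $q_i^k$ is at least $1$, so $q_i^k\ge\sqrt M/b^k$. The expected flow cost is then at least $\sqrt M/(2K)\ge N$.

Every feasible integer solution therefore either covers all the points or costs at least $N$, which is the size of the full covering family. In both cases its cost is at least $(\gamma/\delta)\log(1/\delta)$. Thus

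$$z^{\rm ext}/z^{(1)}\ge\frac{\gamma}{2}\log(1/\delta),$$

which is unbounded as $\delta\to0$. ∎
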